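\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage[english]{babel}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diff}{\,\mathrm{d}}

\title{A Short Proof of the Concentration Bounds for Nearest Neighbor Regression in Optimal Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Andersson, Avelin and Olofsson established a uniform concentration bound for one step of the Longstaff--Schwartz algorithm with $k$-nearest neighbor regression. We give a short, self-contained proof. Its only concentration tool is one elementary exponential inequality, applied once to the sample points and once to the regression targets. It needs no volume estimate, no theory of sub-Gaussian variables and no analysis of the truncation error. The same argument yields their pointwise and sub-exponential theorems, and it replaces the factor of order $\delta^{-d}$ in their bound by the constant $2$.
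\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A plant operator who pays for every change of production mode needs to know what each mode is worth before deciding to leave it. When many market variables are involved, these values are usually computed by simulation, working backward in time and fitting one regression per mode and date. How much error can one such step introduce?

For $k$-nearest neighbor ($k$-NN) regression, Andersson, Avelin and Olofsson~\cite{AAO25} answer this with a concentration bound that is uniform over a bounded set of states. This is their main theorem~\cite[Theorem~5.3]{AAO25}. Its proof splits the error into noise, bias and truncation. The noise is treated as a sub-Gaussian process on a polytope. The bias is treated by a covering argument, in two regimes of the tolerance $\delta$. The truncation error is treated by invoking both estimates a second time.

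Two observations remove much of this work. First, truncation never increases the error, and it caps the error at a constant. Only bounded $\delta$ matter, and for these a single exponential moment near the set of interest already gives a Gaussian tail. Second, the uniform control of the distance to the neighbors costs only a factor $2$. If all balls of a given radius have mass at least $p$, then at most $1/p$ of them are disjoint. The Chernoff bound for each ball gains the same factor $1/p$ in its exponent, and this pays for the union bound.

The paper contributes three things.
\begin{itemize}
\item \textbf{A short proof}: The main theorem of~\cite{AAO25}, restated as Theorem~\ref{thm:source}, is proved without appeal to any outside concentration or counting result (Appendix~\ref{app:main}).
\item \textbf{One sharper bound for three theorems}: The proof gives Theorem~\ref{thm:main}, which also contains the pointwise and sub-exponential results of~\cite{AAO25} and has no covering factor (Section~\ref{sec:theory}).
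\item \textbf{One transition per state}: A known count of neighbor sets can be inserted into this bound. It shows that one simulated transition per state suffices, as the experiments in~\cite{AAO25} suggested (Corollary~\ref{cor:one}).
\end{itemize}

\section{Literature overview}

Regression Monte Carlo methods for optimal stopping were developed in~\cite{TV99,LS01}, among other works, and were carried over to optimal switching in~\cite{CL08,ACLP14}. The estimator and the bound studied here come from~\cite{AAO25}, which contains the only earlier proof of that bound known to us.

Uniform convergence of $k$-NN regression is classical; see~\cite{Dev78} and the monograph~\cite{BD15}. Finite-sample bounds appear in~\cite{Kpo11,XK18,Jia19,Por21}, and for unbounded covariates in~\cite{BPS26}. The closest of these is Jiang's~\cite{Jia19}. It assumes sub-Gaussian noise and a density bounded below on a compact support, and it controls the distance to the neighbors by a uniform Vapnik--Chervonenkis inequality. The other four also work with VC classes. Sub-exponential terms in a uniform $k$-NN bound are handled by Bernstein's inequality in~\cite{DHZ20}. From this literature and from~\cite{AAO25} we keep the split into bias and noise, and the union bound over neighbor sets. We also keep the gradient estimate of~\cite[Lemma~C.1]{AAO25}, whose short proof is included.

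Our other ingredients have precedents too. Truncating an estimate to an interval that contains its target is a standard device in regression; see~\cite{GKKW02}. Lemma~\ref{lem:exp} is a form of the Bernstein--Chernoff argument~\cite[Chapter~2]{BLM13}, and a close variant is used by Cai and Liu~\cite{CL11}. Counting disjoint balls by their mass is familiar from support estimation; see~\cite{CR04} and~\cite[Theorem~3.3]{CGLM13}, which concern the case $k=1$. The multiplicative Chernoff bound for the distance to the $k$-th neighbor of a fixed point is used in~\cite{CD14}. Lemma~\ref{lem:radius} combines these last two ideas so that the number of balls drops out. We have not seen it stated in this form.

\section{Setup of the problem}

\subsection{One step of the algorithm}

There are $D$ modes, with payoff rates $f_j$ and switching costs $c_{ij}$. The state is a Markov process in $\R^d$, observed on a time grid of mesh $\Delta t$. Fix a step from $t_n$ to $t_{n+1}$, let $\rho(x,y)$ be its transition density, and drop $t_n$ from the notation.

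The algorithm simulates $M$ independent trajectories. Their positions $X^1,\dots,X^M$ at time $t_n$ are independent with a common law $\nu$. The backward induction has already produced estimates $v_j=\widehat V_j(t_{n+1},\cdot)$. As in~\cite{AAO25}, we assume that for some constant $L>0$
\begin{equation}\label{eq:growth}
|v_j(y)|\le L(1+\|y\|),\qquad y\in\R^d,\quad j=1,\dots,D.
\end{equation}
Let $\mathcal G$ be the $\sigma$-algebra generated by the trajectories and by all simulations used at later dates. It determines the points $X^s$ and the functions $v_j$. From each $X^s$ the algorithm draws $m_Y$ new transitions $\widetilde X^{s,1},\dots,\widetilde X^{s,m_Y}$. Given $\mathcal G$, all of these are independent, and $\widetilde X^{s,l}$ has density $\rho(X^s,\cdot)$.

\subsection{The regression problem}

Fix $1\le k\le M$. Let $\mathcal N(x)$ be the set of indices of the $k$ sample points nearest to $x$, with ties broken by any measurable rule based on $x$ and $\mathcal G$. The continuation value and its $k$-NN estimate are
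\[
g_j(x)=\int_{\R^d}v_j(y)\rho(x,y)\diff y,
\qquad
\widetilde g_j(x)=\frac1{km_Y}\sum_{s\in\mathcal N(x)}\sum_{l=1}^{m_Y}v_j(\widetilde X^{s,l}).
\]
The estimate is truncated at a level set by a constant $C_0$:
\begin{equation}\label{eq:trunc}
\widehat g_j(x)=\operatorname{sign}(\widetilde g_j(x))\min\bigl\{|\widetilde g_j(x)|,\,2C_0(1+\|x\|)\bigr\}.
\end{equation}
We compare the computed value function $\widehat V_i$ with the function $\widetilde V_i$ that exact regression would give:
\[
\widehat V_i(x)=\max_j\bigl[\Delta t\,f_j(x)-c_{ij}(x)+\widehat g_j(x)\bigr],
\qquad
\widetilde V_i(x)=\max_j\bigl[\Delta t\,f_j(x)-c_{ij}(x)+g_j(x)\bigr].
\]

\section{Theoretical guarantees}\label{sec:theory}

Throughout, $Q\subset\R^d$ is nonempty and bounded, $B(x,r)$ is a closed Euclidean ball, and $u_+=\max\{u,0\}$. If a supremum over $Q$ is not measurable, $\P$ denotes outer probability. Put
\[
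p(r)=\inf_{x\in Q}\nu(B(x,r)),
\qquad
q(r)=\exp\Bigl(-\frac M2\Bigl(p(r)-\frac kM\Bigr)_+^2\Bigr).
\]
The quantity $p(r)-k/M$ is written $\frac{M-k}{M}-\sup_Qp_r^c$ in~\cite{AAO25}.

\subsection{The sub-Gaussian case}

Suppose that $\rho$ is differentiable in $x$ and that, for some $\lambda_1,\lambda_2>0$ and all $x,y$,
\begin{equation}\label{eq:gauss}
\rho(x,y)\le\frac1{\lambda_1}e^{-\lambda_1\|x-y\|^2},
\qquad
\|\nabla_x\rho(x,y)\|\le\frac1{\lambda_2}e^{-\lambda_2\|x-y\|^2}.
\end{equation}

\begin{theorem}[{\cite[Theorem~5.3]{AAO25}}]\label{thm:source}
Assume \eqref{eq:growth} and \eqref{eq:gauss}, and let $Q$ have volume $|Q|>0$. Positive constants $C_0,C_1,C_2,\sigma$ can be chosen, as functions of $d,L,Q,\lambda_1,\lambda_2$ alone, so that for every mode $i$ and every $\delta>0$,
\begin{multline*}
\P\Bigl(\sup_{x\in Q}|\widehat V_i(x)-\widetilde V_i(x)|\ge\delta\Bigr)
\le 2D\binom Mk\exp\Bigl(-\frac{km_Y\delta^2}{18\sigma^2}\Bigr)\\
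+DC_1|Q|\cdot
\begin{cases}
\delta^{-d}\,q\bigl(\delta/(4C_2)\bigr)&\text{if }\delta\le C_2,\\[2pt]
\delta^{-d/2}\,q\bigl(\sqrt{\delta/(4C_2)}\bigr)&\text{if }\delta>C_2.
\end{cases}
\end{multline*}
\end{theorem}

\begin{remark}
The condition $|Q|>0$ is implicit in~\cite{AAO25}, whose Remark~5.2 describes $Q$ as a cube. The inequality can fail without it; see Appendix~\ref{app:examples}. Sets of volume zero are covered by Theorem~\ref{thm:main}.
\end{remark}

\subsection{The sub-exponential case}

Our proof uses only the weaker assumption that, for some $A,\lambda>0$ and all $x,y$,
\begin{equation}\label{eq:exp}
\rho(x,y)+\|\nabla_x\rho(x,y)\|\le Ae^{-\lambda\|x-y\|}.
\end{equation}
Call a number $K$ \emph{admissible} if there is a $\mathcal G$-measurable family $\mathcal S$ of at most $K$ index sets of size $k$ such that $\mathcal N(x)\in\mathcal S$ for all $x\in Q$. The number $\binom Mk$ is always admissible, and $1$ is admissible when $Q$ is a single point.

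\begin{theorem}\label{thm:main}
Assume \eqref{eq:growth} and \eqref{eq:exp}. There are positive constants $C_0,C_2,\sigma$, depending only on $d,L,A,\lambda$ and $\sup_{x\in Q}\|x\|$, such that the error
\[
\mathcal E=\max_i\,\sup_{x\in Q}|\widehat V_i(x)-\widetilde V_i(x)|
\]
is at most $C_2$, and for all $0<\delta\le C_2$ and all admissible $K$,
\begin{equation}\label{eq:main}
\P(\mathcal E\ge\delta)\le 2DK\exp\Bigl(-\frac{km_Y\delta^2}{18\sigma^2}\Bigr)+2\,q\Bigl(\frac{\delta}{4C_2}\Bigr).
\end{equation}
\end{theorem}

Three choices of $K$ are of interest.

\medskip
\noindent\textbf{(i) All index sets.} The choice $K=\binom Mk$ gives Theorem~\ref{thm:source}, as we check at the end of Appendix~\ref{app:main}. The same check gives~\cite[Theorem~5.6]{AAO25}, again for $|Q|>0$. That theorem assumes \eqref{eq:gauss} with $\|x-y\|$ in place of $\|x-y\|^2$, and its first term involves the maximum of a Gaussian and an exponential tail. By \eqref{eq:main}, the Gaussian tail is enough.

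\medskip
\noindent\textbf{(ii) A single point.} The choice $Q=\{x\}$, $K=1$ gives the pointwise bound~\cite[Theorem~5.4]{AAO25}, with $2$ in place of $2D$ in the second term.

\medskip
\noindent\textbf{(iii) The sets that occur.} It is well known that, in fixed dimension, only polynomially many index sets are neighbor sets; see~\cite{Kpo11,Jia19}. This gives the following consequence, which is not needed for Theorem~\ref{thm:source}.

\begin{corollary}\label{cor:one}
In Theorem~\ref{thm:main}, let ties be broken by index. Then $K=M^{2d}$ is admissible. In particular, suppose that $Q$ lies in the support of $\nu$, and let $M\to\infty$ with $D,L,Q,\nu,\rho$ fixed. If $k/M\to0$ and $k/\log M\to\infty$, then $\mathcal E\to0$ in probability, even for $m_Y=1$.
\end{corollary}

\section{Discussion and conclusion}

\subsection{Comparison of the proofs}

Table~\ref{tab:compare} lists what takes the place of each part of the earlier argument.

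\begin{table}[ht]
\centering
\small
\caption{The two proofs}\label{tab:compare}
\begin{tabular}{@{}p{0.19\textwidth}p{0.39\textwidth}p{0.34\textwidth}@{}}
\toprule
\textbf{Step}&\textbf{In \cite{AAO25}}&\textbf{Here}\\
\midrule
Truncation&A third error term with its own tail bound&The deterministic inequality \eqref{eq:cap}\\
Large $\delta$&A second regime with quadratic bias&The event is empty\\
Neighbor distances&A Euclidean covering estimate and Hoeffding's inequality&Disjoint balls and Lemma~\ref{lem:exp}\\
Noise&Sub-Gaussian variables and the vertices of a polytope&Lemma~\ref{lem:exp} and a union bound\\
Other two theorems&Two adaptations of the proof&Special cases of \eqref{eq:main}\\
\bottomrule
\end{tabular}
\end{table}

The order of the steps also matters. In~\cite[Lemma~C.4]{AAO25} the noise is given a variance proxy that does not depend on the starting state. Linear growth of $v_j$ does not provide one; see Appendix~\ref{app:examples}. We locate the neighbors first, so that only starting states in a fixed ball enter the noise estimate.

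\subsection{Limitations and future work}

Like the results of~\cite{AAO25}, ours concern a single step, and they do not describe how errors accumulate in the backward induction. The curse of dimensionality also remains: although the factor $\delta^{-d}$ is gone, $p(r)$ is at most of order $r^d$ when $\nu$ has a bounded density. Of the three theoretical questions in~\cite[Section~8.5]{AAO25}, Corollary~\ref{cor:one} addresses the one about $m_Y=1$. Error propagation and transitions with polynomial tails are not treated here.

\appendix

\section{Proof of Theorems~\ref{thm:source} and~\ref{thm:main}}\label{app:main}

We start with the inequality that will be used twice.

\begin{lemma}\label{lem:exp}
Let $Z_1,\dots,Z_h$ be independent random variables with $\E[Z_i^2e^{(Z_i)_+}]\le b$. For $0<\tau\le b$,
\[
\P\Bigl(\frac1h\sum_{i=1}^h(Z_i-\E Z_i)\ge\tau\Bigr)\le\exp\Bigl(-\frac{h\tau^2}{2b}\Bigr).
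\]
\end{lemma}

\begin{proof}
Let $\theta=\tau/b\in(0,1]$. Taylor's formula gives $e^{\theta z}\le1+\theta z+\frac12\theta^2z^2e^{z_+}$. Taking expectations and using $1+u\le e^u$, we get $\E e^{\theta(Z_i-\E Z_i)}\le e^{\theta^2b/2}$. By independence and Markov's inequality, the probability is at most $e^{-h\theta\tau+h\theta^2b/2}=e^{-h\tau^2/(2b)}$.
\end{proof}

Applied to the sample points, it shows that every point of $Q$ has its neighbors close by.

\begin{lemma}\label{lem:radius}
For each $r>0$ there is an event $H$ with $\P(H^c)\le2q(r)$ on which $\|X^s-x\|\le3r$ for all $x\in Q$ and all $s\in\mathcal N(x)$.
\end{lemma}

\begin{proof}
Write $p=p(r)$ and $q=q(r)$. We may assume $2q<1$, since otherwise $H=\emptyset$ works. Then $k/M<p\le1$. A disjoint family of balls of radius $r$ centered in $Q$ has at most $1/p$ members. Fix a maximal such family, and let $H$ be the event that each of its balls contains at least $k$ sample points. For $x\in Q$, the ball $B(x,r)$ meets a ball of the family, so $B(x,3r)$ contains that ball. Hence $H$ has the stated property.

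Let $B$ be a ball of the family, and let $u=\nu(B)\ge p$. Lemma~\ref{lem:exp} with $Z_s=-\mathbf 1_B(X^s)$, $b=u$ and $\tau=u-k/M$ gives
\[
\P\bigl(\#\{s:X^s\in B\}<k\bigr)\le\exp\Bigl(-\frac{M(u-k/M)^2}{2u}\Bigr)\le q^{1/p},
\]
because $(u-k/M)^2/u$ increases in $u$ for $u\ge k/M$. Finally, $1\le1/p\le2^{1/p}$, so
\[
\P(H^c)\le\frac1p\,q^{1/p}\le(2q)^{1/p}\le2q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R=2+\sup_{x\in Q}\|x\|$. The ball $U=\{z:1+\|z\|\le R\}$ contains every point within distance $1$ of $Q$. By \eqref{eq:growth},
\begin{equation}\label{eq:product}
|v_j(z+w)|\le L(1+\|z\|)(1+\|w\|).
\end{equation}
The bounds \eqref{eq:growth} and \eqref{eq:exp} justify differentiating $g_j$ under the integral sign. Substituting $y=z+w$ then gives
\begin{equation}\label{eq:grad}
|g_j(z)|+\|\nabla g_j(z)\|\le C_0(1+\|z\|),
\qquad
C_0:=AL\int_{\R^d}(1+\|w\|)e^{-\lambda\|w\|}\diff w.
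\end{equation}
Use this $C_0$ in \eqref{eq:trunc}, and set $C_2=3C_0R$.

\smallskip
\noindent\textbf{Truncation.}
The number $\widehat g_j(x)$ is the projection of $\widetilde g_j(x)$ onto an interval which, by \eqref{eq:grad}, contains $g_j(x)$. Thus $|\widehat g_j(x)-g_j(x)|\le|\widetilde g_j(x)-g_j(x)|$. Also $|\widehat g_j(x)|+|g_j(x)|\le3C_0(1+\|x\|)\le C_2$ on $Q$. Since $|\widehat V_i-\widetilde V_i|\le\max_j|\widehat g_j-g_j|$, we obtain
\begin{equation}\label{eq:cap}
\mathcal E\le\min\Bigl\{C_2,\ \max_j\,\sup_{x\in Q}|\widetilde g_j(x)-g_j(x)|\Bigr\}.
\end{equation}

\smallskip
\noindent\textbf{Bias.}
Let $0<\delta\le C_2$, and let $H$ be the event of Lemma~\ref{lem:radius} for $r=\delta/(4C_2)\le1/4$. On $H$, the neighbors $X^s$ of any $x\in Q$ lie within distance $3r<1$ of $x$, and hence in $U$. By \eqref{eq:grad}, $g_j$ is $C_0R$-Lipschitz on $U$, so $|g_j(X^s)-g_j(x)|\le3rC_0R=\delta/4$. Let $\mathcal S_U$ consist of those $S\in\mathcal S$ with $X^s\in U$ for all $s\in S$. Then, on $H$,
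\begin{equation}\label{eq:split}
\mathcal E\le\frac\delta4+\max_j\max_{S\in\mathcal S_U}|\varepsilon_j(S)|,
\qquad
\varepsilon_j(S):=\frac1{km_Y}\sum_{s\in S}\sum_{l=1}^{m_Y}\bigl(v_j(\widetilde X^{s,l})-g_j(X^s)\bigr).
\end{equation}

\smallskip
\noindent\textbf{Noise.}
Condition on $\mathcal G$. This fixes $\mathcal S_U$ and makes the summands of $\varepsilon_j(S)$ independent and centered. Put $\gamma=\lambda/(2LR)$. If $X^s\in U$, then by \eqref{eq:product} the variable $Z=\pm\gamma v_j(\widetilde X^{s,l})$ satisfies $|Z|\le\frac\lambda2(1+\|\widetilde X^{s,l}-X^s\|)$. By \eqref{eq:exp},
\[
\E\bigl[Z^2e^{Z_+}\mid\mathcal G\bigr]\le\frac{A\lambda^2}4\int_{\R^d}(1+\|w\|)^2e^{\lambda(1-\|w\|)/2}\diff w<\infty.
\]
Let $b$ be the larger of this constant and $\gamma C_2$, and set $\sigma=\sqrt b/\gamma$. Apply Lemma~\ref{lem:exp}, for each of the two signs, with $h=km_Y$ and $\tau=\gamma\delta/3\le b$. For every $j$ and every $S\in\mathcal S_U$ it gives
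\[
\P\bigl(|\varepsilon_j(S)|\ge\delta/3\mid\mathcal G\bigr)\le2\exp\Bigl(-\frac{km_Y\delta^2}{18\sigma^2}\Bigr).
\]
By \eqref{eq:split}, if $\mathcal E\ge\delta$, then either $H$ fails or one of these at most $DK$ events occurs. Summing their conditional probabilities, taking expectations and adding $\P(H^c)\le2q(r)$ proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:source}]
Since $u^2\ge u-1$, the bounds \eqref{eq:gauss} imply \eqref{eq:exp} with $\lambda=\min\{\lambda_1,\lambda_2\}$ and $A=2e^\lambda/\lambda$. Take $C_0,C_2,\sigma$ from Theorem~\ref{thm:main}, and put $C_1=2C_2^d/|Q|$. If $\delta>C_2$, the probability to be bounded is zero. If $\delta\le C_2$, then $2\le DC_1|Q|\delta^{-d}$, and the claim follows from \eqref{eq:main} with $K=\binom Mk$.
\end{proof}

\section{Proof of Corollary~\ref{cor:one}}

We count neighbor sets by means of bisecting hyperplanes, as in~\cite{Jia19}. We use the classical fact that the complement of $h$ hyperplanes in $\R^d$ has at most $\sum_{l=0}^d\binom hl\le(h+1)^d$ connected components~\cite[Section~6.1]{Mat02}.

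Take $\mathcal S=\{\mathcal N(x):x\in\R^d\}$. This family is measurable: the set of configurations $(X^1,\dots,X^M)$ for which a given $S$ lies in $\mathcal S$ is a projection of a $\sigma$-compact set. For $s<s'$, the index $s$ precedes $s'$ in the ordering by distance from $x$ exactly when the affine function
\[
a_{ss'}(x)=\|x-X^s\|^2-\|x-X^{s'}\|^2
\]
is nonpositive. Choose one point for each ordering that occurs, and choose $\eta>0$ below all positive values of the functions $a_{ss'}$ at these points. Each set $\{a_{ss'}=\eta\}$ is a hyperplane or is empty, and the chosen points lie in distinct components of the complement of these sets. Therefore $\#\mathcal S\le\bigl(\binom M2+1\bigr)^d\le M^{2d}$.

For the second claim, fix $0<\delta\le C_2$ and $r=\delta/(4C_2)$. Cover $Q$ by finitely many balls of radius $r/2$ centered in $Q$. Each has positive mass, and every $B(x,r)$ with $x\in Q$ contains one of them. Thus $p(r)>0$, and $q(r)\to0$ because $k/M\to0$. With $K=M^{2d}$, the first term of \eqref{eq:main} tends to zero because $k/\log M\to\infty$. \qed

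\section{Two examples}\label{app:examples}

In both examples $d=D=1$, the variable $W$ is standard normal, and $\rho(x,\cdot)$ is the density of $x+W$, so \eqref{eq:gauss} holds. Each function $v_1$ below arises in a two-step problem with $\Delta t=1$ and payoff rate $v_1$.

\medskip
\noindent\textbf{Theorem~\ref{thm:source} needs positive volume.}
Let $Q=\{0\}$, $M=k=1$ and $v_1(y)=y$, and let $\nu$ be standard normal. Then $g_1(0)=0$, while $\widetilde g_1(0)$ is a centered normal variable of variance $1+1/m_Y$. For any choice of the constants, and for $\delta=C_0$, the left side of the inequality is at least $\P(|W|\ge C_0)>0$. Since $|Q|=0$, the right side tends to zero as $m_Y\to\infty$.

\medskip
\noindent\textbf{The noise has no global variance proxy.}
The function $v_1(y)=y\sin y$ satisfies \eqref{eq:growth} with $L=1$. Writing $v_1(z+W)=z\sin(z+W)+W\sin(z+W)$, we find
\[
\sqrt{\operatorname{Var}v_1(z+W)}\ge|z|\sqrt{\operatorname{Var}\sin(z+W)}-1.
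\]
The variance on the right is a positive, continuous and periodic function of $z$. Hence the variance of a regression target started at $z$ tends to infinity with $|z|$.

\end{document}
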